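\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Subquadratic Sample Compression for Exponentially Long Samples
and for Slowly Growing Classes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
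\maketitle
\vspace{-3em}

\begin{abstract}
Cai et al.\ (2026) proved that binary classes of VC dimension $d$ have sample
compression schemes of size $O(d^2\log^2 d)$, and the bound has since been
lowered to $O(d^2)$. On a sample of $m$ points, boosting retains $O(d\log m)$
examples, which is also quadratic once $m=2^d$.

We give two bounds that go below both. First, every class of VC dimension $d$,
on any domain, compresses samples of $m$ points to size
$d^{4/3+o(1)}(\log m)^{1/3}$. This is $d^{5/3+o(1)}$ at $m=2^d$, and it is
polynomially smaller than $d^2$ for all $m\le 2^{d^{2-\eps}}$. Second, samples of
every length compress to size $O(g^2/\log g)$ if the class has at most $2^g$
patterns on any $g^2$ points. This is $O(d^2/\log d)$ when one can take
$g=O(d)$. We do not improve the order $d^2$ in the worst case over both the
class and the sample length.
\end{abstract}

\section{Introduction}\label{sec:intro}

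A long list of observations can often be explained by a few of them. A thousand
points labeled by an interval, for example, are explained by the two outermost
positive points. Littlestone and Warmuth~\cite{LW86} turned this into a
definition and showed that such explanations predict well on new data. They also
asked whether every learnable class admits them. The answer is yes, and the
question that remains is how short the explanations can be.

Let $\cC\subseteq\{0,1\}^{\cX}$ be a concept class. A \emph{sample compression
scheme} for $\cC$ is a pair of maps. The compressor takes a finite sample labeled
by a member of $\cC$ and returns a subset of its examples and a bit string. The
reconstructor sees only this message and must return a function
$\cX\to\{0,1\}$ that agrees with the whole sample. The \emph{size} of a message is
its number of examples plus its number of bits. The sample compression
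conjecture~\cite{FW95} predicts size $O(d)$ for classes of VC dimension $d$.

\paragraph{From exponential to quadratic.}
Boosting retains $O(d\log m)$ examples from a sample of $m$
points~\cite{Fre95,FW95}. Moran and Yehudayoff~\cite{MY16} removed the dependence
on $m$ at the price of size $2^{O(d)}$. Cai et al.~\cite{Cai26} brought this down
to $O(d^2\log^2d)$ examples and $O(d\log^2 d)$ bits. As reported by Hanneke and
Shaeiri~\cite{HS26b}, size $O(d^2)$ was then obtained by Y.~Huang, by W.~Huang and
Lu, and by Li. The general bound to compare with is therefore
$\min\{d\log m,\,d^2\}$.

\paragraph{Below quadratic.}
Let $\Pi(n)$ be the largest number of patterns of $\cC$ on at most $n$ points.
Define the \emph{growth exponent} of $\cC$ to be the least integer $g\ge2$ with
\[
  \Pi(g^2)\le 2^g .
\]
We have $g\ge d$, and $g=O(d\log d)$ by the Sauer--Shelah--Perles lemma.
Logarithms are binary, and in asymptotic bounds they are taken to be at least $1$.

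\begin{theorem}[Main Theorem]\label{thm:main}
Let $\cC\subseteq\{0,1\}^{\cX}$ have VC dimension $d\ge1$ and growth exponent $g$.
Then $\cC$ has a sample compression scheme that uses $O(d\log^2d)$ bits, and whose
size on every realizable sample of $m$ distinct points is at most the smaller of
\[
  \textup{(a)}\quad O\Bigl(\frac{g^2}{\log g}\Bigr)
  \qquad\text{and}\qquad
  \textup{(b)}\quad d^{4/3}\,(\log m)^{1/3}\cdot 2^{O(\sqrt{\log d})}.
\]
All implied constants are absolute.
\end{theorem}

\begin{remark}\label{rem:variants}
The theorem compares with earlier bounds as follows.
\begin{enumerate}[label=(\roman*), leftmargin=2.2em, itemsep=1pt, topsep=2pt]
\item \textbf{All VC classes.} Bound (b) assumes nothing about the class or its
domain. For every fixed $\eps>0$, it is smaller than $\min\{d\log m,d^2\}$ by a
power of $d$ throughout the range $d^{1/2+\eps}\le\log m\le d^{2-\eps}$.

\item \textbf{All sample lengths.} Bound (a) is always $O(d^2\log d)$, so it
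improves~\cite[Theorem~1.1]{Cai26} for every class. It is $o(d^2)$ whenever
$g=o(d\sqrt{\log d})$. For example, it is $O(d^2/\log d)$ if
$\Pi(n)\le 2^{O(d)}n^{O(d/\log d)}$.

\item \textbf{Approximate compression.} A sample of any length can be
reconstructed up to an $\eps$ fraction of errors from a message of size
$d^{4/3+o(1)}\log^{1/3}(1/\eps)$. Indeed, it suffices to compress
$(2d/\eps)^{O(1)}$ uniform draws from the sample and apply the generalization
bound of~\cite{LW86}. The same argument applied to boosting has linear dependence
on $\log(1/\eps)$.

\item \textbf{What is not proved.} If $g=\Omega(d\sqrt{\log d})$ and also
$\log m\ge d^{2}$, neither bound improves on $O(d^2)$.
\end{enumerate}
\end{remark}

\subsection{Proof Overview}\label{sec:overview}

We keep the reconstructor of~\cite{Cai26}. A set $W$ of sample points defines a
pool of concepts, namely the first concept, in a fixed order, for each pattern on
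$W$. It is enough to find a small $W$ whose pool supports a distribution with
error at most $1/4$ at every sample point. We suppose that there is none. Starting
from the target, we move a random concept around the class and keep its error
small at every point. Along the way we record points on which its labels have
more and more entropy. The growth function bounds this entropy, which gives a
contradiction.

\paragraph{More entropy per round.}
A round of~\cite{Cai26} adds $\delta$ to the pointwise error and gains a constant
amount of entropy. Our round adds $\delta$ and gains $\Omega(\log(1/\delta))$. We
draw many independent candidate moves and place $2^s$ of them on level $s$ of an
array, each with weight $2^{-s}$. A fixed point argument produces a distribution
of test points, and assigns to each candidate the level at which these points
stop noticing it. We use the candidate at that level, where it causes little
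error. To tell candidates apart, we move a random half of each level one level
down. The new test points notice the selected candidates and are independent of
the others. This separates $\delta^{-\Omega(1)}$ candidates and proves (a).

\paragraph{Keeping errors from adding up.}
If the errors of about $d$ rounds simply add, then $\delta$ must be about $1/d$,
and a round costs about $1/\delta$ points. For (b) we use a much larger $\delta$.
We group $h\approx1/\delta$ rounds into a \emph{run}, which costs about $h^2$
points. During a run we freeze the labels on a temporary net, so the expected
change at any point stays small however many rounds take place. Nested nets of
size about $dQ$ give this change an exponential tail at scale $1/Q$. The nets are
discarded when the run ends.

We then average about $(\log m)/Q$ independent runs and repeat this $Q$ times. A
union bound controls all $m$ points, and the entropy gained is about $Qh$. So we
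take $h\approx d/Q$, and the number of points ever needed at once is about
\[
  dQ+h^2\log m\;\approx\; dQ+\frac{d^2\log m}{Q^2}.
\]
The choice $Q=(d\log m)^{1/3}$ gives (b).

\subsection{Related Work}\label{sec:related}

\paragraph{General upper bounds.}
The closest work is~\cite{Cai26}. The pool, its decoding by multiplicative
weights, and the plan of trading pointwise error for entropy on a growing set of
points all come from there. We replace its maximal-lottery round and add the
runs. Combining nets with the minimax theorem is an idea of~\cite{MY16}. We know
the three $O(d^2)$ results only through the account in~\cite{HS26b}, so we cannot
compare techniques with them, and we do not use them. Bounds sensitive to the
sample length have also been studied for classes on finite domains~\cite{LS26}.
Ours do not involve the size of the domain or of the class.

\paragraph{Restricted schemes.}
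Proper schemes have worst-case size $2^{\Theta(d)}$~\cite{Che26,HS26b}, and stable
schemes can require $\Omega(d^2)$ examples~\cite{HS26a}. Our scheme outputs a
weighted majority vote and is not required to be stable.

\paragraph{Tools.}
Selecting one member of each pair and treating the other as a ghost is the
symmetrization of Vapnik and Chervonenkis. We control the dependence between an
array and its selected half by maximal correlation~\cite{Wit75}. The count in
Claim~\ref{clm:close} follows the entropy proof of Chang's
inequality~\cite{IMR14}.

\section{Pools, Steps, and Temporary Nets}\label{sec:steps}

Fix a well-ordering of $\cC$. For finite $W\subseteq\cX$, let $\pi_W(c)$ be the
first concept that agrees with $c$ on $W$, and let $\Pool(W):=\pi_W(\cC)$. If
$W\subseteq W'$, then $\Pool(W)\subseteq\Pool(W')$: a concept that is first with
its pattern on $W$ is also first with its pattern on $W'$.

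The empty sample is trivial, so fix a realizable sample with point set $X$, where
$|X|=m\ge1$. All sets of points below are subsets of $X$, and all concepts belong
to the finite set $\Pool(X)$. Let $c^*\in\Pool(X)$ agree with the sample. For a
distribution $\mu$ on concepts, write
$\err_x(\mu):=\Pr_{c\sim\mu}[c(x)\ne c^*(x)]$ and
$\err(\mu):=\max_{x\in X}\err_x(\mu)$.

\begin{definition}[Hard Samples]
The sample is \emph{$n$-hard} if $\err(q)>1/4$ for every $W\subseteq X$ with
$|W|\le n$ and every distribution $q$ on $\Pool(W)$.
\end{definition}

\begin{fact}[{\cite[Lemma~2.2, the encoding after it, and Remark~A.3]{Cai26}}]
\label{fact:decode}
For every integer $n\ge1$ there is a reconstructor with the following property.
Put $k_1:=8d\lceil\log(n+1)\rceil$. Every realizable sample that is not $n$-hard
is reconstructed from at most $n+k_1$ of its examples and
$k_1(\lceil\log(n+k_1)\rceil+1)$ bits.
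\end{fact}

It therefore suffices to rule out hardness. We describe the movement of a random
concept in the following terms.

\begin{definition}[Steps]
A \emph{step from $\mu$} is a pair $(K,Y)$, where $K$ is a Markov kernel on
concepts and $Y\subseteq X$. Let $A\sim\mu$ and $B\sim K(A,\cdot)$, and write
$\mu K$ for the law of $B$. The \emph{displacement} at $x$, the \emph{gain}, and
the \emph{cost} of the step are, respectively,
\[
  D_x:=\Pr[A(x)\ne B(x)],\qquad H\bigl(B|_Y\,\big|\,A\bigr),\qquad |Y|,
\]
where $H$ is Shannon entropy. The step \emph{fixes} $V$ if $K(a,a')>0$ implies
$a|_V=a'|_V$. A \emph{random step} is a finitely supported distribution over
steps. A property stated for a random step without an expectation is required of
every outcome.
\end{definition}

\begin{lemma}[Combining Steps]\label{lem:combine}
\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)}, leftmargin=2.2em, itemsep=1pt]
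\item A step satisfies $\err_x(\mu K)\le\err_x(\mu)+D_x$, and its gain is at most
$\log\Pi(|Y|)$.
\item Let $(K_1,Y_1)$ be a step from $\mu$, and let $(K_2,Y_2)$ be a step from
$\mu K_1$ that fixes $Y_1$. Their \emph{composition} $(K_1K_2,Y_1\cup Y_2)$ has
displacement at most the sum of the displacements, and gain at least the sum of
the gains.
\item The \emph{average} $(\frac1G\sum_iK_i,\bigcup_iY_i)$ of $G$ steps from $\mu$
has the average displacement and at least the average gain.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) and the statements about displacement are immediate. For (2), let
$A,B,B'$ be the three successive concepts. Since $B'|_{Y_1}=B|_{Y_1}$, the chain
rule gives
\[
  H(B'|_{Y_1\cup Y_2}\mid A)\ \ge\ H(B|_{Y_1}\mid A)+H(B'|_{Y_2}\mid A,B).
\]
By the Markov property, the last term is the second gain. For (3), conditioning on
the index $i$ and then restricting to $Y_i$ can only decrease the entropy.
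\end{proof}

A \emph{pool step over $V$} is a step with $Y=\emptyset$ that sends $a$ to
$\pi_{W_i}(a)$ for a uniform $i\in[P]$, where $W_1,\dots,W_P\supseteq V$. Its
\emph{width} is $|\bigcup_iW_i\setminus V|$. It fixes $V$, and its output lies in
$\Pool(\bigcup_iW_i)$. Lemma~\ref{lem:combine}(1) thus gives the following, which
is how hardness enters the refinement.

\begin{lemma}[Pool Steps Move Far]\label{lem:far}
Suppose the sample is $n$-hard and $\err(\mu)\le1/8$. Then every pool step from
$\mu$ over $V$ of width at most $n-|V|$ has $\max_xD_x\ge1/8$.
\end{lemma}

At any one point, by contrast, the expected displacement can be made small. Let
$z(\eps)$ be the least integer such that every distribution $p$ on $X$ has a set
$Z\subseteq X$ with $|Z|\le z(\eps)$ and
\[
  c|_Z=c'|_Z\quad\Longrightarrow\quad\Pr_{x\sim p}[c(x)\ne c'(x)]\le\eps .
\]
Fact~\ref{fact:net} in the appendix gives the standard bounds on $z(\eps)$.

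\begin{lemma}[Temporary Nets]\label{lem:block}
Suppose that for each $Z\subseteq X$ with $|Z|\le z(\eps)$ we are given a random
step from $\mu$ that fixes $Z$. Then there is a distribution on these sets such
that drawing $Z$, and then the step given for $Z$, yields $\E D_x\le\eps$ for all
$x\in X$.

If moreover $\eps=1/(2b^2\beta)$ for some $b,\beta>0$, and each given random step
has $\E e^{\beta D_x}\le e$ for all $x$, then the resulting random step has
$\E e^{\beta D_x/2}\le1+1/b$ for all $x$.
\end{lemma}

\begin{proof}
For each $p$ there is a $Z$ such that every step fixing $Z$ has
$\E_{x\sim p}D_x\le\eps$. The minimax theorem, applied to the finite game with
payoff $\E[D_x\mid Z]$, gives the first statement. For $y\ge0$ we have
$1-e^{-y/2}\le\min\{1,y/2\}\le\sqrt{y/2}$. With $y=\beta D_x$, Cauchy--Schwarz gives
\[
  \E e^{y/2}-1\le\E\bigl[e^{y/2}\sqrt{y/2}\bigr]\le\sqrt{e\beta\eps/2}<1/b.
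  \qedhere
\]
\end{proof}

\section{Ruling Out Hard Samples via Iterative Refinement}\label{sec:iterate}

On a hard sample we can now draw a pool step that rarely moves any given point,
yet always moves some point far. The next lemma turns such a step into entropy. We
prove it in Section~\ref{sec:round}.

\begin{lemma}[Single-Round Progress]\label{lem:round}
There are absolute constants $c_0,c,C,\delta_0>0$ such that the following holds
for $0<\delta\le\delta_0$. Consider a random pool step from $\mu$ over $V$, with
the same $P$ in every outcome, whose displacement $D^\circ$ satisfies
\[
  \max_xD^\circ_x\ge\tfrac18\ \text{ in every outcome},\qquad
  \E D^\circ_x\le c_0\delta\ \text{ for all }x\in X.
\]
Then there is a random step from $\mu$ that fixes $V$ and has
\begin{enumerate}[label=\textup{(\arabic*)}, leftmargin=2.2em, itemsep=1pt]
\item cost at most $\ell(\delta):=\lceil C\delta^{-1}\log(1/\delta)\rceil$ and
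$\max_xD_x\le\delta$;
\item expected gain at least $c\log(1/\delta)$;
\item $\E e^{\beta D_x}\le\exp\bigl(\E e^{\beta D^\circ_x}-1\bigr)$ for all
$x\in X$ and $\beta\ge0$.
\end{enumerate}
\end{lemma}

\subsection{Slowly Growing Classes: Consecutive Rounds}

\begin{lemma}\label{lem:a}
If $g$ exceeds an absolute constant, then there is an $n=O(g^2/\log g)$ such that
no sample is $n$-hard.
\end{lemma}

\begin{proof}
Set
\[
  \delta:=\frac{c\log g}{64g},\qquad R:=\Bigl\lfloor\frac1{8\delta}\Bigr\rfloor,
  \qquad n:=R\,\ell(\delta)+\Bigl\lceil\frac{8g}{c_0\delta}\Bigr\rceil .
\]
Then $n=O(g^2/\log g)$. For large $g$ we have $2n\le g^2$, so
$z(c_0\delta)\le\lceil8g/(c_0\delta)\rceil$ by Fact~\ref{fact:net}.

Suppose the sample is $n$-hard. Start from the point mass on $c^*$ and
$V=\emptyset$. We perform $R$ rounds, keeping $\err(\mu)\le r\delta$ and
$|V|\le r\ell(\delta)$ after $r$ of them. In each round, apply
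Lemma~\ref{lem:block} with $\eps=c_0\delta$ to the pool steps $\pi_{V\cup Z}$. By
Lemma~\ref{lem:far}, the result satisfies the hypotheses of
Lemma~\ref{lem:round}. Choose an outcome $(K,Y)$ of that lemma with gain at least
$c\log(1/\delta)$, and replace $(\mu,V)$ by $(\mu K,V\cup Y)$.

The composition of the $R$ steps has cost at most $g^2$, so its gain is at most
$g$. But for large $g$ its gain is at least
$\frac1{16\delta}\cdot\frac c2\log g=2g$, a contradiction.
\end{proof}

\subsection{All Classes: Averaging Independent Runs}

In this subsection $d$ exceeds a sufficiently large absolute constant, and
\[
  b:=2^{\lceil\sqrt{\log d}\,\rceil},\qquad L:=\ln(2m).
\]
We write $F\lesssim F'$ for $F\le b^{O(1)}F'$, with an absolute constant in the
exponent. In particular $\log d\lesssim1$. We first construct pool steps whose
displacement has an exponential tail.

\begin{lemma}[Pool Steps with Light Tails]\label{lem:tail}
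For all $\mu$, $V$, and $1\le\beta\le d^3$, there is a random pool step from $\mu$
over $V$, with the same $P$ in every outcome, that has width $\lesssim d\beta$ and
satisfies $\E e^{\beta D_x}\le1+1/b$ for all $x$.
\end{lemma}

\begin{proof}
Put $\beta_i:=(b/2)^i/(2b)$, $\sigma_0:=0$, and
$\sigma_i:=b\sigma_{i-1}+z(1/(4b^2\beta_i))$. We show by induction that, for every
$V$, the moment bound holds for $\beta_i$ with $P=b^i$ and width at most
$\sigma_i$. For $i=0$ use $\pi_V$, since $e^{1/(2b)}\le1+1/b$.

For $i\ge1$ and each $Z$, average $b$ independent copies of the step constructed
for $i-1$ over $V\cup Z$. As $2\beta_i=b\beta_{i-1}$, this average satisfies
$\E e^{2\beta_iD_x}\le(1+1/b)^b\le e$. Lemma~\ref{lem:block}, with parameter
$2\beta_i$, completes the induction.

Take the least $i$ with $\beta_i\ge\beta$. Then $\beta_i\le b\beta$ and
$i=O(\sqrt{\log d})$, so $2^i\lesssim1$. By Fact~\ref{fact:net},
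\[
  \sigma_i\ \lesssim\ \sum_{t=1}^ib^{i-t}d\beta_t
  \ =\ d\beta_i\sum_{t=1}^i2^{i-t}\ \lesssim\ d\beta.\qedhere
\]
\end{proof}

Assume for now that $\sqrt d\le L\le d^2$. Let $Q:=\lceil(dL)^{1/3}\rceil$, so that
$\sqrt d\le Q\le d$. Let $h=b^j$ be the least power of $b$ with
$h\ge8d\log d/Q$. Then $h\lesssim d/Q\le Q$ and $2^j\lesssim1$. Set
\[
  \delta:=\frac1{16h},\qquad\ell:=\ell(\delta),\qquad\beta:=2^j\cdot32Q,\qquad
  \beta_*:=\max\Bigl\{\beta,\frac1{c_0\delta}\Bigr\}.
\]
Since $h\ge8\log d$, we may assume that $\delta\le\delta_0$ and
$c\log(1/\delta)\ge1$. Also $\beta_*\lesssim Q$, so $\beta_*\le d^3$. Let $\sigma$
be the width bound of Lemma~\ref{lem:tail} for $\beta_*$, and let $z_*$ be the
bound of Fact~\ref{fact:net} on $z(1/(2b^2\beta))$, both rounded up to integers.
Then $\sigma,z_*\lesssim dQ$.

\begin{lemma}[Runs]\label{lem:run}
Suppose the sample is $n$-hard, $0\le t\le j$, and
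\[
  \err(\mu)\le\tfrac18-b^t\delta,\qquad |V|+b^t\ell+tz_*+\sigma\le n .
\]
Then there is a random step from $\mu$ that fixes $V$, has cost at most $b^t\ell$,
has $\max_xD_x\le b^t\delta$, has expected gain at least $b^t$, and satisfies
\[
  \E\exp(2^{-t}\beta D_x)\le e^{1/b}\qquad\text{for all }x\in X.
\]
\end{lemma}

\begin{proof}
For $t=0$, take the pool step of Lemma~\ref{lem:tail} for $\beta_*$. It has
$\E D^\circ_x\le1/\beta_*\le c_0\delta$ and $\E e^{\beta D^\circ_x}\le1+1/b$, and
Lemma~\ref{lem:far} applies to each of its outcomes. Lemma~\ref{lem:round} gives
the claim.

Let $t\ge1$, and fix $Z$ with $|Z|\le z_*$. We draw $b$ steps one after another
from the case $t-1$. Each starts from the current distribution and fixes $V$, $Z$,
and the sets $Y$ of the earlier ones. Before each draw, the error is at most
$\err(\mu)+(b-1)b^{t-1}\delta\le\frac18-b^{t-1}\delta$, and the set to be fixed has
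at most $|V|+z_*+(b-1)b^{t-1}\ell$ points. So the induction hypothesis applies.

The composition of these steps fixes $V\cup Z$. By Lemma~\ref{lem:combine}(2) it
has the required cost, maximum displacement, and expected gain. Note that $Z$ is
not added to its cost. The moment bound for each of the $b$ steps holds
conditionally on the earlier ones, so the composition has
$\E\exp(2^{1-t}\beta D_x)\le e$. Now choose $Z$ by Lemma~\ref{lem:block} with
parameter $2^{1-t}\beta\le\beta$. This uses only sets of size at most $z_*$, and it
gives $\E\exp(2^{-t}\beta D_x)\le1+1/b\le e^{1/b}$.
\end{proof}

\begin{lemma}\label{lem:b}
If $L\le d^2$, then there is an $n\lesssim d^{4/3}L^{1/3}$ such that no sample of
$m$ points is $n$-hard.
\end{lemma}

\begin{proof}
First suppose $L<\sqrt d$. Apply Lemma~\ref{lem:tail} with parameter $4L$ to the
point mass on $c^*$ and $V=\emptyset$. For each $x$ we get
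$\Pr[D_x>1/4]\le(1+1/b)e^{-L}<1/m$. Some outcome therefore has error at most $1/4$
at every point. Its width is $\lesssim dL\le d^{4/3}L^{1/3}$, as required.

Now let $\sqrt d\le L\le d^2$. With the parameters above, set
\[
  G:=\lceil L/Q\rceil,\qquad n:=QGh\ell+jz_*+\sigma .
\]
We have $QG\le L+Q$ and $h\ell\lesssim d^2/Q^2$. Since $dL\le Q^3$ and $d\le Q^2$,
\[
  n\ \lesssim\ \frac{Ld^2}{Q^2}+\frac{d^2}{Q}+dQ\ \le\ 3dQ\ \lesssim\ d^{4/3}L^{1/3}.
\]
In particular $n+1\le d^3$, and hence $\log\Pi(n)\le d\log(n+1)\le3d\log d$.

Suppose the sample is $n$-hard. Start from the point mass on $c^*$ and
$V=\emptyset$, and perform $Q$ phases. A phase is \emph{active} if the current
distribution has $\err(\mu)\le1/16=1/8-h\delta$. An active phase takes the average
of $G$ independent steps from Lemma~\ref{lem:run} with $t=j$. An inactive phase
takes the identity kernel with $Y=\emptyset$. After a phase $(K,Y)$ we replace
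$(\mu,V)$ by $(\mu K,V\cup Y)$. Before any phase $|V|\le(Q-1)Gh\ell$, so the size
condition of Lemma~\ref{lem:run} holds.

Let $D^{(q)}_x$ be the displacement of phase $q$, and recall that
$2^{-j}\beta=32Q$. Conditionally on the earlier phases, independence of the $G$
runs gives $\E\exp(32QG\,D_x^{(q)})\le e^{G/b}\le e^G$. Therefore
\[
  \Pr\Bigl[\sum_{q=1}^QD^{(q)}_x>\frac1{16}\Bigr]
  \le e^{QG}e^{-2QG}\le e^{-L}=\frac1{2m}.
\]
By a union bound over $X$, all phases are active with probability at least $1/2$.
An active phase has conditional expected gain at least $h$. So the composition of
all phases has expected gain at least $Qh/2\ge4d\log d$. Its cost is at most $n$,
so its gain never exceeds $3d\log d$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d$ is below an absolute constant, \cite[Theorem~1.1]{Cai26} gives a scheme of
constant size. Otherwise $g\ge d$ is large as well. The compressor takes the least
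$n\ge1$ for which its sample is not $n$-hard. By Lemma~\ref{lem:a},
$n=O(g^2/\log g)=O(d^2\log d)$. This already implies bound (b) for $n$ when
$L>d^2$, and Lemma~\ref{lem:b} gives it when $L\le d^2$. The compressor writes $n$
in a prefix-free code of $O(\log d)$ bits and appends the message of
Fact~\ref{fact:decode}. The result has $n+O(d\log d)$ examples and $O(d\log^2d)$
bits, which is within both bounds.
\end{proof}

\section{The Single Round}\label{sec:round}

We now prove Lemma~\ref{lem:round}. Take $c_0:=10^{-7}$, put $\eps:=c_0\delta$, and
let $\delta_0\le10^{-6}$ be sufficiently small.

A \emph{source} is a pair $u=(a,i)$, drawn with $a\sim\mu$ and $i$ independently
uniform in $[P]$. An outcome of the given pool step is a map
$\varphi(u)=\pi_{W_i}(a)$, which we call a \emph{candidate}. Write
\[
  f_x(u,\varphi):=\ind[\varphi(u)(x)\ne a(x)],
  \qquad\text{so that}\qquad D^\circ_x(\varphi)=\E_uf_x(u,\varphi).
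\]
The source is always independent of the candidates, and an expectation without a
subscript is over all the randomness in its argument.

\subsection{An Equilibrium on an Array of Candidates}\label{subsec:eq}

The array has levels $s=0,\dots,S$, and level $s$ has $2^s$ \emph{slots}. Let
$s(v)$ be the level of slot $v$. Fill the slots with independent candidates, and
call the result $\omega=(\varphi_v)_v$. Call a level, and each of its slots,
\emph{high} if $2^s>\delta^{-1/2}$. Since $X$ is finite, the law of large numbers
lets us choose $S$ so that level $S$ is high and
\begin{equation}\label{eq:top}
  \E\max_{x}\ 2^{-S}\!\!\sum_{v:\,s(v)=S}\!\!D_x^\circ(\varphi_v)\le2\eps .
\end{equation}

A \emph{test rule} assigns a distribution $p_\omega$ on $X$ to each of the finitely
many possible arrays, and is invariant under permuting the slots within a level.
Given a test rule, define
\[
  t_v(u,\omega):=\E_{x\sim p_\omega}f_x(u,\varphi_v),\qquad
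  \chi_v(u,\omega):=\min\bigl\{1,\max\{0,\,2-t_v(u,\omega)/\delta\}\bigr\}.
\]
Thus $\chi_v$ is a continuous indicator that the test points barely notice slot
$v$. We will use that
\begin{equation}\label{eq:chi}
  \chi_vt_v\le2\delta\qquad\text{and}\qquad t_v\ge\delta(1-\chi_v).
\end{equation}
Let $\psi_s(u,\varphi):=\E_\omega[\chi_v(u,\omega)\mid\varphi_v=\varphi]$, where $v$
is any slot of level $s$. By invariance, the choice of $v$ does not matter. Let
$\theta$ be the continuous function that is $0$ on $[0,\frac9{20}]$, is $1$ on
$[\frac{11}{20},1]$, and is linear in between. Define
\[
  \lambda_s(u,\varphi):=\theta\Bigl(\max_{r\le s}\psi_r(u,\varphi)\Bigr)
  -\theta\Bigl(\max_{r<s}\psi_r(u,\varphi)\Bigr),
\]
where an empty maximum is $0$. These numbers locate the level at which $\psi$ first
crosses $1/2$. They are nonnegative and satisfy
$\theta(\psi_S)\le\sum_s\lambda_s\le1$. Moreover,
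\begin{equation}\label{eq:cross}
  \lambda_s>0\quad\Longrightarrow\quad\psi_s>\tfrac9{20},
  \ \text{ and }\ \psi_{s-1}<\tfrac{11}{20}\ \text{ if }s\ge1 .
\end{equation}
Finally, define weights and loads by
\[
  w_v(u,\omega):=2^{-s(v)}\lambda_{s(v)}(u,\varphi_v)\,\chi_v(u,\omega),\qquad
  \load_x(\omega):=\E_u\sum_vw_v(u,\omega)f_x(u,\varphi_v).
\]
The total weight $\sum_vw_v$ is at most
$\Lambda(u,\omega):=\sum_v2^{-s(v)}\lambda_{s(v)}(u,\varphi_v)$. For fixed $u$, this
is a sum of independent terms in $[0,1]$ with total mean at most $1$. Hence
\begin{equation}\label{eq:Lambda}
  \E\Lambda\le1\qquad\text{and}\qquad\E\Lambda^2\le2 .
\end{equation}

\begin{claim}[Small Loads]\label{clm:eq}
Some test rule satisfies $\E\max_x\load_x(\omega)\le2\delta$.
\end{claim}

\begin{proof}
Test rules form a nonempty compact convex set, and the loads depend continuously on
the rule. Map a rule to the set of all rules that, for every $\omega$, are
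supported on the maximizers of $x\mapsto\load_x(\omega)$. The loads are invariant
under permutations within levels, so this set is nonempty. It is convex, and the
map has a closed graph. Kakutani's theorem (Fact~\ref{fact:kakutani}) gives a fixed
point. For this rule, \eqref{eq:chi} yields
\[
  \max_x\load_x(\omega)=\E_{x\sim p_\omega}\load_x(\omega)
  =\E_u\sum_vw_vt_v\le2\delta\,\E_u\Lambda .
\]
Now use~\eqref{eq:Lambda}.
\end{proof}

Fix this rule. Because every candidate moves some point far, a constant part of the
weight must lie on high levels.

\begin{claim}[Weight on High Levels]\label{clm:high}
$\E\sum_{s\textup{ high}}\lambda_s(u,\varphi)\ge1/10$.
\end{claim}

\begin{proof}
By~\eqref{eq:chi} and~\eqref{eq:top}, $\E(1-\psi_S)\le2\eps/\delta$. Also
$1-\sum_s\lambda_s\le\ind[\psi_S<\frac{11}{20}]\le\frac{20}9(1-\psi_S)$. So
$\E(1-\sum_s\lambda_s)\le5c_0$.

For each candidate $\varphi$, choose a point $x(\varphi)$ with
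$D^\circ_{x(\varphi)}(\varphi)\ge1/8$. Let $v$ be a slot of level $s$. Keep only its
term in the load at $x(\varphi_v)$, and condition on $u$ and $\varphi_v$. By
Claim~\ref{clm:eq} and~\eqref{eq:cross},
\[
  2\delta\ \ge\ 2^{-s}\,\E\bigl[\lambda_s\psi_s\,f_{x(\varphi)}(u,\varphi)\bigr]
  \ \ge\ \tfrac9{20}\,2^{-s}\,\E\bigl[\lambda_s\,f_{x(\varphi)}(u,\varphi)\bigr].
\]
The sum of $2^s$ over the levels that are not high is at most $2\delta^{-1/2}$. So
the sum of $\E[\lambda_sf_{x(\varphi)}]$ over these levels is at most
$10\sqrt\delta\le1/100$. Consequently,
\[
  \tfrac18\ \le\ \E f_{x(\varphi)}(u,\varphi)
  \ \le\ \tfrac1{100}+\E\sum_{s\text{ high}}\lambda_s+5c_0 .\qedhere
\]
\end{proof}

\subsection{Separating Candidates via Random Halving}\label{subsec:half}

Split the slots of each level $s\ge1$ into pairs, one pair for each slot of level
$s-1$. Given $\omega$, form a new array $\omega'$ as follows. Select one slot of
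each pair by an independent fair coin, and put its candidate in the corresponding
slot one level down. Fill level $S$ with fresh candidates. Then $\omega'$ has the
same law as $\omega$, even conditionally on the coins. A \emph{test point} for
$\omega$ is obtained by forming $\omega'$ and drawing $x\sim p_{\omega'}$.

For a high slot $v$, let $E_v$ be the event that $v$ is selected, and let $N_v$ be
the event $f_x(u,\varphi_v)=1$. Put $\gamma:=\delta/80$. Call a high slot $v$
\emph{good} for $(u,\omega)$ if
\[
  \alpha_v:=\Pr[N_v\mid u,\omega,E_v]\ge\gamma
  \qquad\text{and}\qquad
  \alpha'_v:=\Pr[N_v\mid u,\omega,E_v^c]\le\gamma/10 .
\]
Let $M(u,\omega):=\sum_{v\text{ good}}w_v(u,\omega)$.

\begin{claim}[Good Slots Have Constant Weight]\label{clm:good}
$\E M\ge1/1600$.
\end{claim}

\begin{proof}
Let $v$ be a high slot of level $s$, and let $v^-$ be the slot of level $s-1$ that
corresponds to its pair. Condition on $E_v$ and on values of $u$ and $\varphi_v$
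with $\lambda_s(u,\varphi_v)>0$. The variables
\[
  F:=\chi_v(u,\omega)\qquad\text{and}\qquad F':=1-\chi_{v^-}(u,\omega')
\]
have means $\psi_s$ and $1-\psi_{s-1}$. Both means exceed $9/20$
by~\eqref{eq:cross}, and both variances are at most $1/4$. Under our conditioning,
$\omega'$ depends on $\omega$ only through one uniformly selected member of each of
the other pairs. Fact~\ref{fact:corr} therefore gives
\[
  \E[FF']\ \ge\ \Bigl(\frac9{20}\Bigr)^2-\frac1{4\sqrt2}\ >\ \frac1{40}.
\]
Let $\bar F':=\E[F'\mid\omega]\in[0,1]$. Then $\E[F\bar F']>1/40$, and so
$\E\bigl[F\,\ind[\bar F'\ge1/80]\bigr]\ge1/80$. By~\eqref{eq:chi} applied to
$\omega'$, we have $\alpha_v\ge\delta\bar F'$. Hence
$\E\bigl[\chi_v\ind[\alpha_v\ge\gamma]\bigr]\ge1/80$. The conditioning on $E_v$ can
be dropped here, since $E_v$ is independent of $(u,\omega)$. Multiply by
$2^{-s}\lambda_s(u,\varphi_v)$, average over $u$ and $\varphi_v$, and sum over $v$.
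By Claim~\ref{clm:high},
\[
  \E\sum_{v\text{ high}}w_v\ind[\alpha_v\ge\gamma]\ \ge\ \frac1{800}.
\]

Next, conditionally on $E_v^c$, the test point is independent of $(u,\varphi_v)$ and
has law $\E p_\omega$. Take $u$, $\varphi$, and $x\sim\E p_\omega$ independent. Then
\[
  \E\sum_{v\text{ high}}w_v\alpha'_v
  \ \le\ \sum_s\E\bigl[\lambda_s(u,\varphi)f_x(u,\varphi)\bigr]
  \ \le\ \E D_x^\circ(\varphi)\ \le\ \eps .
\]
So the high slots with $\alpha_v'>\gamma/10$ have expected total weight at most
$800c_0<1/1600$. Subtracting proves the claim.
\end{proof}

Now fix $(u,\omega)$, and let probabilities refer to the drawing of a test point.
For good slots $v$ and $v'$, say that $v'$ is \emph{close to} $v$ if
$\Pr[N_v\setminus N_{v'}]\le\gamma/20$. In particular, $v$ is close to itself.

\begin{claim}[Few Close Slots]\label{clm:close}
At most $4\log(2/\gamma)$ good slots are close to a given good slot $v$.
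\end{claim}

\begin{proof}
Goodness gives $\Pr[N_v]\ge\gamma/2$ and $\Pr[N_{v'}\setminus E_{v'}]\le\gamma/20$.
If $v'$ is close to $v$, it follows that $\Pr[N_v\setminus E_{v'}]\le\gamma/10$, and
so $\Pr[E_{v'}\mid N_v]\ge4/5$. Distinct close slots therefore lie in distinct
pairs. Given $N_v$, the coin of each such pair has entropy less than $3/4$.

On the other hand, conditioning on $N_v$ multiplies the probability of any outcome
of the coins by at most $2/\gamma$. It thus lowers their joint entropy by at most
$\log(2/\gamma)$. The claim follows from subadditivity of entropy.
\end{proof}

\subsection{Proof of \texorpdfstring{Lemma~\ref{lem:round}}{the Single-Round Lemma}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $T:=6\cdot3200^2$. Call $(u,\omega)$ \emph{regular} if $\Lambda(u,\omega)\le T$
and $\max_x\load_x(\omega)\le T\delta$. By~\eqref{eq:Lambda}, Claim~\ref{clm:eq},
and Markov's inequality, regularity fails with probability at most $3/T$. Since
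$\E M^2\le\E\Lambda^2\le2$, Claim~\ref{clm:good} and Cauchy--Schwarz give
\begin{equation}\label{eq:regular}
  \E\bigl[M\,\ind[\text{regular}]\bigr]\ \ge\ \frac1{1600}-\sqrt{\frac6T}
  \ =\ \frac1{3200}.
\end{equation}

\emph{The step.} Draw $\omega$. Given $\omega$, let $Y$ consist of
$\lceil(20/\gamma)\ln(1/\delta)\rceil$ independent test points, each with its own
$\omega'$. The kernel $K$ depends only on $\omega$. On input $a$, it draws
$i\in[P]$ uniformly and sets $u=(a,i)$. If $(u,\omega)$ is regular, it outputs
$\varphi_v(u)$ with probability $w_v/T$ for each good slot $v$. These probabilities
sum to at most $\Lambda/T\le1$. In all remaining cases it outputs $a$. This step
fixes $V$ because every candidate does.

\emph{Item (1).} The cost bound holds with $C=1600$. If
$\max_x\load_x(\omega)>T\delta$, then $K$ is the identity. Otherwise
$D_x\le\load_x(\omega)/T\le\delta$ for all $x$.

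\emph{Item (2).} Fix a regular pair $(u,\omega)$ and a good slot $v$. Let $q_v(Y)$
be the probability, given $u$, $\omega$, and $Y$, that the output $B$ agrees with
$\varphi_v(u)$ on $Y$. Consider the concept $a$, or any concept $\varphi_{v'}(u)$
with $v'$ good and not close to $v$. One test point separates it from
$\varphi_v(u)$ with probability at least $\gamma/20$. So the two agree on $Y$ with
probability at most $\delta$. Each close slot is high, and so has weight at most
$\sqrt\delta$. By Claim~\ref{clm:close},
\[
  \E_Y\,q_v(Y)\ \le\ 4\sqrt\delta\,\log(2/\gamma)+\delta\ \le\ \delta^{1/3}
\]
when $\delta_0$ is small enough. Given $u$, $\omega$, and $Y$, the entropy of $B|_Y$
is at least $\sum_{v\text{ good}}(w_v/T)\log(1/q_v(Y))$. By Jensen's inequality, its
expectation over $Y$ is at least $\frac M{3T}\log(1/\delta)$. Conditioning on $a$ in
place of $u$ can only increase entropy. By~\eqref{eq:regular}, item (2) holds with
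$c=1/(9600T)$.

\emph{Item (3).} Put $y_s(\varphi):=\E_u[\lambda_s(u,\varphi)f_x(u,\varphi)]$. Then
$\sum_sy_s(\varphi)\le D^\circ_x(\varphi)$ and
$D_x\le\sum_v2^{-s(v)}y_{s(v)}(\varphi_v)$. The terms of the last sum are
independent, so
\[
  \ln\E e^{\beta D_x}
  \ \le\ \sum_s2^s\,\E\bigl[e^{\beta2^{-s}y_s}-1\bigr]
  \ \le\ \sum_s\E\bigl[e^{\beta y_s}-1\bigr]
  \ \le\ \E\bigl[e^{\beta D^\circ_x}-1\bigr].
\]
The first inequality uses $\ln y\le y-1$. The other two use that $y\mapsto e^y-1$ is
superadditive on $[0,\infty)$.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} narrows down where quadratic size could be necessary. The
class would need $2^{\Omega(d\sqrt{\log d})}$ patterns on $O(d^2\log d)$ points, and
the samples would need $2^{d^{2-o(1)}}$ points. The sample length enters bound (b)
only through the union bounds in Lemma~\ref{lem:b}. Whether some other argument can
replace them, and give size $o(d^2)$ for all classes and all lengths, remains open.

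\appendix
\section{Classical Facts}\label{app:facts}

\begin{fact}[Nets~\cite{HW87,BEHW89}]\label{fact:net}
Let $0<\eps\le1/2$. If an integer $z\ge8/\eps$ satisfies
$2\,\Pi(2z)^2\,2^{-\eps z/2}<1$, then $z(\eps)\le z$. In particular,
$z(\eps)=O\bigl(\frac d\eps\log\frac1\eps\bigr)$, and
$z(\eps)\le\lceil8g/\eps\rceil$ whenever $2\lceil8g/\eps\rceil\le g^2$.
\end{fact}

This is the double-sampling bound for the disagreement sets of pairs of concepts,
which have at most $\Pi(2z)^2$ traces on $2z$ points.

\begin{fact}[Kakutani's Theorem~\cite{Kak41}]\label{fact:kakutani}
Let $\mathcal K\subseteq\mathbb R^N$ be nonempty, compact, and convex. Let $\Phi$
assign to each point of $\mathcal K$ a nonempty convex subset of $\mathcal K$, and
suppose that $\Phi$ has a closed graph. Then $p\in\Phi(p)$ for some
$p\in\mathcal K$.
\end{fact}

\begin{fact}[Correlation with a Random Half]\label{fact:corr}
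Let $U_1,\dots,U_N$ be independent pairs, each consisting of two i.i.d.\ variables
with finite support. Let $U'_i$ be a member of $U_i$ selected by an independent fair
coin. Let $F$ be a real function of $(U_i)_i$, and let $F'$ be a real function of
$(U'_i)_i$. Each may also use its own independent randomness. Then
\[
  |\mathrm{Cov}(F,F')|\le\sqrt{\mathrm{Var}(F)\,\mathrm{Var}(F')/2}.
\]
\end{fact}

For a single pair and any function $\phi$, the conditional expectation
$\E[\phi(U_i')\mid U_i]$ is the mean of two independent copies of $\phi(U_i')$, so
it has half the variance. The maximal correlation of $U_i$ and $U_i'$ is therefore
at most $1/\sqrt2$. Witsenhausen's theorem~\cite{Wit75} states that, when the
couples $(U_i,U_i')$ are independent, the maximal correlation of $(U_i)_i$ and
$(U_i')_i$ is the largest of the individual maximal correlations. The private
randomness forms one more couple, with maximal correlation zero.

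\end{document}
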